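\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\bt}{{\boldsymbol{\theta}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\hu}{\hat u}
\newcommand{\dt}{\delta t}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bZ}{\mathbb{Z}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}

\title{Order barriers for sequential-in-time training of nonlinear parametrizations with multistep methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discretize-then-optimize (DtO) schemes advance a nonlinear parametrization by minimizing a time-discrete residual at every step. With Euler discretizations, they are known to be stable even if each minimization ends at an arbitrary stationary point. This work determines which linear multistep methods share that property. The answer is a necessary and sufficient positivity condition that takes the place of the classical root condition. For backward differentiation formulas on nonstiff and parabolic problems, the largest stable order depends on the optimizer: it is two for local minimizers, three for warm-started descent, and still three for exact global minimizers. Once transport is admitted, even the second-order formula is unstable with global minimizers. We also characterize the exponential growth rates that global minimization can produce for a vanishing right-hand side, and construct stable DtO schemes of arbitrary order for semilinear parabolic and linear dissipative equations.
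\end{abstract}

\section{Introduction}
We recall a stability property of sequential-in-time training that holds however poorly the training problems are solved, and ask how it depends on the time integrator. We then review related work and summarize the answer.

\subsection{Stability of stationary points}
A discretize-then-optimize (DtO) scheme applies a time integrator to a partial differential equation (PDE) and fits a nonlinear parametrization, such as a neural network or a low-rank factorization, to each resulting equation in turn. The fitting problems are non-convex, so an optimizer can usually promise only a stationary point.

Zhang, Chen, Vanden-Eijnden and Peherstorfer \cite[Propositions 7 and 8]{ZCVP} discovered that stationarity is enough for stability with Euler discretizations. Their structural assumption is that every parametrized function lies in its own tangent space, which holds whenever the output layer is linear. The result leaves the architecture and the optimizer essentially free.

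\subsection{Limitations of the one-step argument}
Linear multistep methods are an inexpensive route to higher order because they still need only one training problem per step. The backward differentiation formulas BDF1, \dots, BDF6 are the standard choice for stiff equations. However, the argument for the Euler method rests on the fact that a stationary point has no larger norm than the target it is fitted to. The target of a multistep method combines several past states, often with alternating signs, and shrinking one state can destroy a cancellation later on.

This raises two questions. \emph{Which multistep methods give stable DtO schemes for all such parametrizations? Does a better optimizer make more methods stable?}

\subsection{Literature review of stability and error analysis for DtO schemes}
The error bounds of \cite{ZCVP} for Euler discretizations have been extended by de Le\'on and Lasser \cite{dLL} to a family of one-step methods that includes the trapezoidal rule. Regularized parametric Runge--Kutta methods are analyzed in \cite{FLLN,LN}. These bounds involve the residuals or defects that the computation attains, and so do not decide whether those quantities can grow. Residual minimization with multistep methods is used in model reduction under the name least-squares Petrov--Galerkin projection, on subspaces \cite{CBA} and on nonlinear manifolds \cite{LC}.

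The closest multistep result known to us is by Rodgers and Venturi \cite[Theorem 3.1]{RV}. They show that rank truncation preserves stability if the companion matrix of the scheme has Euclidean operator norm at most $1+O(\dt)$. This sufficient condition already fails for BDF2 applied to $\partial_tu=0$. That repeated changes of the approximation space can harm a time-stepping method is known from finite elements \cite{Dupont}. We are not aware of an earlier necessary and sufficient condition, or of an order barrier, for the stability of DtO schemes.

Our techniques have several sources. Positivity on the unit circle underlies the Tsypkin criterion in control \cite{Tsypkin} and Dahlquist's G-stability \cite{Dahlquist78}. Testing a BDF method with its increments is familiar from gradient systems \cite{SH}. The certificates in Section~\ref{sec:rates} are analogues of Zames--Falb multipliers \cite{ZF}, whose exactness for vector-valued slope-restricted nonlinearities is studied in \cite{KS}. Cycles on roots of unity serve as counterexamples for the heavy-ball method in \cite{GTD}. Here the destabilizing feedback cannot be chosen freely: it has to arise from least-squares training of a parametrization.

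\subsection{Order barriers and summary of contributions}
First, we characterize the multistep methods whose stationary trajectories are stable, separately for nonstiff, parabolic and general dissipative problems. When the criterion holds, stationary points also satisfy an error bound. When it fails, a single translated kernel has an exponentially growing trajectory of nondegenerate local minimizers.

Second, we determine what better optimization gains for BDF methods; see Table~\ref{tab:bdf}. On nonstiff and parabolic problems, warm-started descent gains exactly one order, and global minimization gains nothing further. For instance, BDF5 and BDF6 are unstable for $\partial_tu=0$ when each step is an exact truncated singular value decomposition. For an arbitrary multistep method applied to $\partial_tu=0$, we characterize all exponential growth rates of global minimizers.

Third, we give stable schemes of every order. For linear dissipative equations they use the linear factors of a Pad\'e approximant, which must be applied in a specific staggered order.

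\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
 & nonstiff & parabolic & dissipative\\ \hline
classical theory, no parametrization \cite{HW} & 6 & 6 & 2\\
global minimizers & 3 & 3 & 1\\
stationary points reached by warm-started descent & 3 & 3 & 1\\
arbitrary local minimizers or stationary points & 2 & 2 & 1
\end{tabular}
\caption{The $s$-step BDF method is stable if and only if $s$ is at most the listed number. The last three rows are proved in this work.}\label{tab:bdf}
\end{table}

\subsection{Outline of the paper}
Section~\ref{sec:setup} defines the schemes and the notion of stability. Section~\ref{sec:stat} treats stationary points, and Section~\ref{sec:opt} treats descent methods and global minimizers. Section~\ref{sec:high} constructs stable schemes of high order, and Section~\ref{sec:concl} concludes.

\section{Multistep DtO schemes for time-dependent PDEs}\label{sec:setup}
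This section fixes the equations, the parametrizations and the guarantees that an optimizer may provide.

\subsection{Setup}
Let $H$ be a real separable Hilbert space, for example $L^2(\Omega)$. A complex space is regarded as a real one, with $\ip{\cdot,\cdot}$ the real part of its inner product. We consider
\begin{equation}\label{eq:pde}
\partial_tu=Au+g(t,u),\quad t\in[0,T],\qquad \norm{g(t,v)}\le L\norm{v}+L_0\quad\text{for all }v\in H,
\end{equation}
with a linear operator $A:D(A)\to H$. We use three nested classes of problems:
\begin{itemize}
\item \emph{nonstiff}: $A=0$;
\item \emph{parabolic}: $A$ is self-adjoint and $\ip{Av,v}\le0$;
\item \emph{dissipative}: $\ip{Av,v}\le0$ and $I-hA$ maps $D(A)$ onto $H$ for all $h>0$.
\end{itemize}
The last class includes advection and Schr\"odinger operators.

\subsection{Nonlinear parametrizations}
A parametrization is a map $\hu:\Theta\to D(A)$ on an open set $\Theta\subseteq\bR^p$ that is continuously differentiable in the graph norm. Its tangent space $T_\bt$ is the real span of the partial derivatives at $\bt$. We call $\hu$ \emph{admissible} if it satisfies the assumption of \cite{ZCVP},
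\begin{equation}\label{eq:adm}
\hu(\bt)\in T_\bt\qquad\text{for all }\bt\in\Theta .
\end{equation}
Sums of kernels with free amplitudes, networks with a linear output layer, and factorizations $\hu(U,V)=UV^T$ are admissible.

\subsection{Residual function and trajectories}
Fix real coefficients $\alpha_j,\beta_j,\gamma_j$ of an $s$-step method with $\alpha_0=1$. In the parabolic and dissipative classes we assume $\beta_0>0$. As in the stability results of \cite{ZCVP}, the term $g$ is treated explicitly. Put $t_k=k\dt$, $\hu_k=\hu(\bt_k)$ and $B=I-\beta_0\dt A$, so that $\norm{v}\le\norm{Bv}$. Given starting values $\bt_0,\dots,\bt_{s-1}$, the residual at step $k\ge s$ is
\begin{equation}\label{eq:res}
r_k(\bt)=B\hu(\bt)+\sum_{j=1}^s(\alpha_j-\beta_j\dt A)\hu_{k-j}-\dt\,g_k,\qquad
g_k=\sum_{j=1}^s\gamma_j\,g(t_{k-j},\hu_{k-j}).
\end{equation}
A trajectory $(\bt_k)$ is \emph{stationary} if the gradient of $\norm{r_k}^2$ vanishes at $\bt_k$ for every $k\ge s$, that is,
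\begin{equation}\label{eq:stat}
\ip{r_k(\bt_k),Bv}=0\qquad\text{for all }v\in T_{\bt_k}.
\end{equation}
(The implicit Euler result \cite[Proposition 8]{ZCVP} is stated with test functions $v$ in place of $Bv$. We use the condition obtained by differentiating the loss.)

A \emph{descent} trajectory is a stationary trajectory that also satisfies
\begin{equation}\label{eq:descent}
\norm{r_k(\bt_k)}\le\norm{r_k(\bt_{k-1})}.
\end{equation}
This is what a convergent monotone optimizer returns when it is initialized at the previous parameter. A trajectory is \emph{optimal} if each $\bt_k$ is a global minimizer of $\norm{r_k}$. Every optimal trajectory is a descent trajectory.

The method is \emph{stable} on a class of problems, for a type of trajectory, if for all $L,T$ there is a constant $C$ such that
\begin{equation}\label{eq:stable}
\norm{B\hu_n}\le C\Big(\max_{j<s}\norm{B\hu_j}+L_0\Big),\qquad t_n\le T,
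\end{equation}
for all problems in the class, all admissible parametrizations, all $\dt>0$ and all trajectories of that type. As for classical zero-stability, the starting values are arbitrary. In the estimates below, $c$ denotes constants that depend only on the method.

\section{Stationary trajectories}\label{sec:stat}
We state the stability criterion, prove that it is sufficient and necessary, and apply it to standard methods.

\subsection{Description of the criterion}
Define
\[
P(\zeta)=\sum_{j=0}^s\alpha_j\zeta^j,\qquad Q(\zeta)=\sum_{j=0}^s\frac{\beta_j}{\beta_0}\zeta^j,\qquad
G(\zeta,\eta)=\eta P(\zeta)+(1-\eta)Q(\zeta).
\]
In the nonstiff class $Q$ plays no role and we set $Q=1$. Note that $G(0,\eta)=1$. Let
\[
Z=\{1\},\qquad Z=[0,1],\qquad Z=\{\eta\in\bC:|2\eta-1|=1\}
\]
for the nonstiff, parabolic and dissipative class, respectively. The criterion is
\begin{equation}\label{eq:crit}
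\Re G(\zeta,\eta)\ge0\qquad\text{for all }|\zeta|=1,\ \eta\in Z .
\end{equation}
Because $2G=P+Q+(2\eta-1)(P-Q)$, it amounts to the following inequalities on the unit circle:
\begin{equation}\label{eq:crit2}
\begin{aligned}
&\text{nonstiff:} && \Re P\ge0,\\
&\text{parabolic:} && \Re P\ge0\ \text{ and }\ \Re Q\ge0,\\
&\text{dissipative:} && \Re(P+Q)\ge|P-Q|.
\end{aligned}
\end{equation}

Sequences are extended by zero to negative indices. For a polynomial $R=\sum_jR_j\zeta^j$ we write $(R*v)_k=\sum_jR_jv_{k-j}$. For scalar coefficients, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_{k=0}^n\ip{(R*v)_k,v_k}=\int_{|\zeta|=1}\Re R(\zeta)\,\Big\Vert\sum_{k=0}^nv_k\zeta^k\Big\Vert^2\,\frac{|\mathrm d\zeta|}{2\pi}.
\end{equation}
Let $J=B^{-1}$, and let $\mathcal G=G(\cdot,J)$, which is a polynomial with operator coefficients. Since $-\beta_0\dt A=(I-J)B$, the residual is
\begin{equation}\label{eq:resG}
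r_k(\bt_k)=(\mathcal G*B\hu)_k-\dt\,g_k .
\end{equation}
The operator $W=2J-I$ maps $(I-\beta_0\dt A)v$ to $(I+\beta_0\dt A)v$, so it is a contraction. In particular, the coefficients of $\mathcal G$ have norm at most $c$.

\subsection{Stability and error analysis under the criterion}
The criterion only asks for nonnegativity, but it controls the last term of a sequence with a constant that is independent of $A$ and $\dt$.

\begin{proposition}\label{prop:coercive}
If \eqref{eq:crit} holds, then all $w_0,\dots,w_n\in H$ satisfy
\[
\sum_{k=0}^n\ip{(\mathcal G*w)_k,w_k}\ge4^{-s}\norm{w_n}^2 .
\]
\end{proposition}
\begin{proof}
First let $H=\bC$ and $J=\eta\in Z$. On the unit circle, $\Re G(\cdot,\eta)$ is a nonnegative trigonometric polynomial of degree at most $s$ and mean one. By the Fej\'er--Riesz theorem it equals $|F|^2$, where $F(\zeta)=f\prod_{i=1}^{s'}(\zeta-\zeta_i)$ with $s'\le s$ and $|\zeta_i|\le1$. Hence $1\le\max_{|\zeta|=1}|F|\le2^s|f|$. By \eqref{eq:parseval}, the sum in question is the sum of the squared moduli of the coefficients of $F(\zeta)\sum_kw_k\zeta^k$. One of these coefficients is $fw_n$, which proves the scalar case.

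After complexification, the spectral theorem extends the inequality to every normal $J$ with spectrum in $Z$. This covers the nonstiff and parabolic classes. In the dissipative class, consider the unitary dilation \cite{Halmos}
\[
U=\begin{pmatrix}W&(I-WW^*)^{1/2}\\ (I-W^*W)^{1/2}&-W^*\end{pmatrix}\quad\text{on }H\oplus H .
\]
The operator $(I+U)/2$ is normal with spectrum in $Z$, and its upper left block is $J$. The sum is affine in $J$, so it is unchanged when we replace $J$ by $(I+U)/2$ and $w_k$ by $(w_k,0)$.
\end{proof}

\begin{proposition}\label{prop:suff}
If \eqref{eq:crit} holds for a class, then the method is stable on that class for stationary trajectories. Suppose in addition that $g$ is $L$-Lipschitz in its second argument, and let $u$ solve \eqref{eq:pde} with values in $D(A)$. Define
\[
\tau_k=\sum_{j=0}^s(\alpha_j-\beta_j\dt A)u(t_{k-j})-\dt\sum_{j=1}^s\gamma_jg(t_{k-j},u(t_{k-j})),\qquad
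\varepsilon_k=\min_{v\in T_{\bt_k}}\norm{B(u(t_k)-v)} .
\]
Then every stationary trajectory satisfies
\begin{equation}\label{eq:error}
\norm{\hu_n-u(t_n)}\le C\Big(\max_{j<s}\norm{B(\hu_j-u(t_j))}+\sum_{k=s}^n(\norm{\tau_k}+\varepsilon_k)\Big),\qquad t_n\le T,
\end{equation}
where $C$ depends only on $L$, $T$ and the method.
\end{proposition}
\begin{proof}
Suppose that sequences $w,\rho$ satisfy $\ip{(\mathcal G*w)_k-\rho_k,w_k}=0$ for $k\ge s$, and let $M_n=\max_{k\le n}\norm{w_k}$. Apply Proposition~\ref{prop:coercive} up to the index where this maximum is attained. The terms with $k<s$ contribute at most $cM_{s-1}M_n$, and each other term at most $\norm{\rho_k}M_n$. Therefore
\begin{equation}\label{eq:basic}
M_n\le4^s\Big(cM_{s-1}+\sum_{k=s}^n\norm{\rho_k}\Big).
\end{equation}
By \eqref{eq:adm}, \eqref{eq:stat} and \eqref{eq:resG}, we may take $w_k=B\hu_k$ and $\rho_k=\dt\,g_k$. Since $\norm{g_k}\le c(LM_{k-1}+L_0)$, the discrete Gr\"onwall inequality gives \eqref{eq:stable}.

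For the error bound, let $v_k$ attain $\varepsilon_k$ for $k\ge s$. For $k<s$ set $v_k=u(t_k)$ and $\varepsilon_k=0$. Take $w_k=B(\hu_k-v_k)$ and $\xi_k=B(u(t_k)-v_k)$. Then $r_k(\bt_k)=(\mathcal G*w)_k-\rho_k$ with
\[
\rho_k=(\mathcal G*\xi)_k-\tau_k+\dt\sum_{j=1}^s\gamma_j\big(g(t_{k-j},\hu_{k-j})-g(t_{k-j},u(t_{k-j}))\big).
\]
The residual is orthogonal to $w_k$ because $\hu_k-v_k\in T_{\bt_k}$. From $\norm{\hu_j-u(t_j)}\le\norm{w_j}+\varepsilon_j$ we get
\[
\norm{\rho_k}\le\norm{\tau_k}+c(1+LT)\sum_{j=0}^s\varepsilon_{k-j}+cL\dt\,M_{k-1}.
\]
Inequality \eqref{eq:basic} and Gr\"onwall's inequality now give \eqref{eq:error}.
\end{proof}

The attained residuals do not appear in \eqref{eq:error}. For methods that satisfy the criterion, a stationary point is accurate as long as the tangent spaces along the trajectory approximate the exact solution well enough.

\subsection{Instability when the criterion fails}
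To prove necessity, we need one parametrization whose training problems keep selecting an unfavorable direction.

\subsubsection{A kernel that rounds phases}
On the torus $\Omega=(\bR/2\pi\bZ)^2$, and for an even integer $q\ge4$, let
\begin{equation}\label{eq:kernel}
\hu(b,\psi)(\bx)=b\,\phi(\bx+\psi\boldsymbol d),\qquad
\phi(\bx)=\sqrt{q-1}\,\cos(x_1+x_2)+\cos(x_1-x_2),
\end{equation}
where $(b,\psi)\in\bR^2$ and $\boldsymbol d=(1-q/2,\,q/2)$. This parametrization is analytic and admissible.

Identify the function $\Re(c_1e^{i(x_1+x_2)}+c_2e^{i(x_1-x_2)})$ with $(c_1,c_2)\in\bC^2$. This is an isometry up to a constant factor, and it defines complex multiples of such functions. The operator $\nu\Delta+\upsilon\,\partial_{x_1}$ acts on them as the scalar $-2\nu+i\upsilon$. Moreover,
\[
\hu(b,\psi)=b\big(\sqrt{q-1}\,e^{i\psi},\,e^{i(1-q)\psi}\big),\qquad\text{so}\qquad
\hu(b,\psi)=be^{i\psi}\phi\quad\text{for }\psi\in\tfrac{2\pi}{q}\bZ .
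\]

\begin{proposition}\label{prop:kernel}
Let $Y=b_*e^{i\psi_*}(1+i\chi)$ with $b_*>0$, $\psi_*\in\frac{2\pi}{q}\bZ$ and $\chi\in\bR$. Then $(b_*,\psi_*)$ is a local minimizer of $\norm{\hu(b,\psi)-Y\phi}^2$ with positive definite Hessian. If $|\chi|<\tan(\pi/q)$, then $\hu(b_*,\psi_*)$ is the unique best approximation of $Y\phi$ in the range of $\hu$.
\end{proposition}
\begin{proof}
The loss divided by $\norm{\phi}^2$ equals $(b-\kappa(\psi))^2-\kappa(\psi)^2+|Y|^2$, where
\[
\kappa(\psi)=\Re\big(\bar Yh(\psi)\big),\qquad h(\psi)=\frac{(q-1)e^{i\psi}+e^{i(1-q)\psi}}{q}.
\]
At $\psi_*$ we have $h=e^{i\psi_*}$, $h'=0$ and $h''=-(q-1)h$. Hence the gradient vanishes at $(b_*,\psi_*)$, and the Hessian is $2\diag(1,(q-1)b_*^2)$.

Global minimizers correspond to maximizers of the periodic function $|\kappa|$. We have
\[
h(\psi)=e^{i(1-q/2)\psi}\Big(\cos\frac{q\psi}2+i\Big(1-\frac2q\Big)\sin\frac{q\psi}2\Big),\qquad
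h'(\psi)=-2\Big(1-\frac1q\Big)e^{i(1-q/2)\psi}\sin\frac{q\psi}2 .
\]
Let $|\chi|<\tan(\pi/q)$. At a critical point of $\kappa$ outside $\frac{2\pi}q\bZ$, the number $\bar Ye^{i(1-q/2)\psi}$ is purely imaginary. There
\[
|\kappa|\le(1-2/q)|Y|<\cos(\pi/q)|Y|<b_* .
\]
On $\frac{2\pi}q\bZ$ we have $|\kappa(\psi)|=|Y|\,|\cos(\psi-\arg Y)|$. Since $q$ is even, this is largest exactly for $\psi\in\psi_*+\pi\bZ$. All these maximizers give the same function $b_*e^{i\psi_*}\phi$.
\end{proof}

\subsubsection{Growing trajectories of local minimizers}

\begin{proposition}\label{prop:nec}
Suppose that \eqref{eq:crit} fails for a class. Then there are $q$ and $\lambda>1$ with the following property. For all $\dt,\epsilon>0$, an equation $\partial_tu=\nu\Delta u+\upsilon\,\partial_{x_1}u$ in that class has a trajectory of nondegenerate local minimizers for the parametrization \eqref{eq:kernel} with
\[
\norm{\hu_k}=\epsilon\lambda^k\norm{\phi}.
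\]
Consequently, \eqref{eq:crit} is equivalent to each of the following: stability for stationary trajectories, stability for trajectories of local minimizers, and validity of \eqref{eq:error}.
\end{proposition}
\begin{proof}
By continuity, $\Re G(e^{-i\psi_0},\eta)<0$ for some $\eta\in Z\setminus\{0\}$, some even $q\ge4$ and some $\psi_0\in\frac{2\pi}q\bZ$. In the nonstiff class take $\nu=\upsilon=0$. Otherwise define $\nu,\upsilon$ by
\[
1-\beta_0\dt(-2\nu+i\upsilon)=1/\eta .
\]
This gives $\nu\ge0$ and $\upsilon=0$ in the parabolic class, and $\nu=0$ in the dissipative class. In all cases $B$ acts on $\bC^2$ as $1/\eta$.

Since $G(0,\eta)=1$, there is $\mu\in(0,1)$ such that
\begin{equation}\label{eq:spiral}
\Re G(\zeta,\eta)=0\qquad\text{for }\zeta=\mu e^{-i\psi_0}.
\end{equation}
Put $\lambda=1/\mu$ and $\bt_k=(\epsilon\lambda^k,k\psi_0)$, so that $\hu_k=\epsilon\zeta^{-k}\phi$. For $k\ge s$, the residual \eqref{eq:res} becomes
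\[
r_k(\bt)=\eta^{-1}\big(\hu(\bt)-Y_k\phi\big),\qquad
Y_k=\epsilon\zeta^{-k}\big(1-G(\zeta,\eta)\big)=\epsilon\lambda^ke^{ik\psi_0}\big(1-i\Im G(\zeta,\eta)\big).
\]
By Proposition~\ref{prop:kernel}, $\bt_k$ is a nondegenerate local minimizer. Letting $\dt\to0$ at fixed $T$ contradicts \eqref{eq:stable}. It also contradicts \eqref{eq:error} for the solution $u=0$, for which $\tau_k=0$ and $\varepsilon_k=0$. Proposition~\ref{prop:suff} gives the converse implications.
\end{proof}

By the second part of Proposition~\ref{prop:kernel}, this trajectory is even optimal, with unique best approximations, whenever
\begin{equation}\label{eq:global}
|\Im G(\zeta,\eta)|<\tan(\pi/q).
\end{equation}
The two partial derivatives of \eqref{eq:kernel} are nonzero and orthogonal for $b\ne0$. The instability therefore does not require the tangent space collapse described in \cite{ZCVP}. In the nonstiff class, neither the equation nor the parametrization depends on $\dt$. In the other classes, one can keep the equation fixed and use $b\,\phi(n\bx+\psi\boldsymbol d)$ along a sequence of step sizes proportional to $n^{-2}$ or $n^{-1}$.

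\subsection{Consequences for standard methods}\label{sec:conseq}
Adams methods have $P=1-\zeta$ and are stable on the nonstiff class at every order. The implicit Euler method has $G=1-\eta\zeta$ and the trapezoidal rule has $G=1-(2\eta-1)\zeta$, so both are stable on the dissipative class.

The $s$-step BDF method has $Q=1$, $P=\delta_s/\delta_s(0)$ and $\beta_0=1/\delta_s(0)$, where $\delta_s(\zeta)=\sum_{j=1}^s(1-\zeta)^j/j$. On the unit circle, with $x=\Re\zeta$,
\[
\Re\delta_1=1-x,\qquad\Re\delta_2=(1-x)^2,\qquad\Re\delta_3=\tfrac13(1-x)^2(1-4x).
\]
The inequality $\Re\delta_s\ge0$ is the classical condition for A-stability of the method, and it holds exactly for $s\le2$ \cite{HW}. Thus a BDF method needs to be A-stable for its stationary trajectories to be stable even on the equation $\partial_tu=0$.

\section{Descent trajectories and optimal trajectories}\label{sec:opt}
The local minimizers of Proposition~\ref{prop:nec} may be ones that a reasonable optimizer avoids. We now determine how much is gained by stronger guarantees.

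\subsection{Stability of BDF3 under warm-started descent}

\begin{proposition}\label{prop:descent}
Let $Q=1$ and $P(\zeta)=(1-\zeta)R(\zeta)$, where $\Re R>1/2$ on the unit circle. Then the method is stable on the parabolic class for descent trajectories. This applies to BDF3.
\end{proposition}
\begin{proof}
On $D(A)$ define the inner product $[v,w]=\ip{Bv,w}$ with norm $|\cdot|$, and the quadratic form
\[
E(v)=\ip{(B-I)v,Bv}=\norm{Bv}^2-|v|^2\ge0 .
\]
Let $d_k=\hu_k-\hu_{k-1}$ and
\[
M_n=\max_{k\le n}\norm{B\hu_k},\qquad D_n=\sum_{k=0}^n|d_k|^2,\qquad S_n=M_{s-1}^2+M_n\,\dt\sum_{k=s}^n\norm{g_k}.
\]
For $k\ge s$ we have $r_k(\bt_k)=(R*d)_k+(B-I)\hu_k-\dt\,g_k$ and $r_k(\bt_{k-1})=r_k(\bt_k)-Bd_k$.

We first use descent to control the increments. Condition \eqref{eq:descent} reads $2\ip{r_k(\bt_k),Bd_k}\le\norm{Bd_k}^2$. By symmetry of $B$,
\[
2\ip{(B-I)\hu_k,Bd_k}=E(\hu_k)-E(\hu_{k-1})+E(d_k).
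\]
Hence
\[
E(\hu_k)-E(\hu_{k-1})+2[(R*d)_k,d_k]-|d_k|^2\le2\dt\ip{g_k,Bd_k}\le4\dt\norm{g_k}M_k .
\]
Sum over $s\le k\le n$, and add the terms $2[(R*d)_k,d_k]-|d_k|^2$ with $k<s$, which are at most $cM_{s-1}^2$. Identity \eqref{eq:parseval} for the inner product $[\cdot,\cdot]$ and the assumption $\min(2\Re R-1)>0$ give
\begin{equation}\label{eq:incr}
E(\hu_n)+D_n\le cS_n .
\end{equation}

We next use stationarity to control the state. Taking $v=\hu_k$ in \eqref{eq:stat} gives
\[
[(R*d)_k,\hu_k]+E(\hu_k)=\dt\ip{g_k,B\hu_k},\qquad\text{so}\qquad\sum_{k=0}^n[(R*d)_k,\hu_k]\le cS_n .
\]
Write $R=R(1)+(1-\zeta)\tilde R$ and $e=\tilde R*d$. Then $\sum_{k\le n}|e_k|^2\le cD_n$, and summation by parts yields
\[
\sum_{k=0}^n[(R*d)_k,\hu_k]=\frac{R(1)}2\big(|\hu_n|^2+D_n\big)+[e_n,\hu_n]-\sum_{k=0}^n[e_{k-1},d_k]
\ge\frac{R(1)}4|\hu_n|^2-cD_n .
\]
With $R(1)>1/2$ and \eqref{eq:incr}, we obtain $\norm{B\hu_n}^2=|\hu_n|^2+E(\hu_n)\le cS_n$. As $S_n$ is nondecreasing, $M_n^2\le cS_n$, and therefore $M_n\le c(M_{s-1}+\dt\sum_{k=s}^n\norm{g_k})$. Gr\"onwall's inequality gives \eqref{eq:stable}.

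For BDF3, $R=(11-7\zeta+2\zeta^2)/11$ and $2\Re R-1=(8x^2-14x+7)/11\ge7/88$.
\end{proof}

Condition \eqref{eq:descent} costs one extra evaluation of the loss. For BDF3 on parabolic problems, it separates guaranteed stability from possible exponential growth.

\subsection{Instability with global minimizers}
Exact optimization does not raise the order further. In the matrix examples below, $H$ carries the Frobenius norm and $\hu(U,V)=UV^T$, so that an optimal step is a truncated singular value decomposition.

\begin{proposition}\label{prop:examples}
In each of the following cases there is $\lambda>1$ such that, for all $\dt,\epsilon>0$, an optimal trajectory has $\norm{\hu_k}=\epsilon\lambda^k$. The minimizing function is unique at every step.
\begin{enumerate}
\item[(a)] BDF2 for $\partial_tu=\upsilon\,\partial_{x_1}u$ with $\upsilon\dt=3\sqrt3/8$, and the kernel \eqref{eq:kernel} with $q=6$.
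\item[(b)] BDF4 for $\partial_tu=0$, and the same kernel.
\item[(c)] BDF5 for $\partial_tu=0$, and $3\times3$ matrices of rank at most two.
\item[(d)] BDF6 for $\partial_tu=0$, and $2\times2$ matrices of rank at most one.
\end{enumerate}
\end{proposition}
\begin{proof}
Trajectories can be rescaled, so we ignore the normalization. Throughout, $\lambda=1/\mu$. In (a) and (b) we verify \eqref{eq:spiral} and \eqref{eq:global} at $\zeta=\mu e^{-i\pi/3}$, where $\tan(\pi/6)=1/\sqrt3$.

(a) Here $\beta_0=2/3$, $\eta=(16+4\sqrt3\,i)/19$ and $G=1-\eta(4\zeta-\zeta^2)/3$. Thus
\[
57\Re G=57-56\mu-2\mu^2,\qquad57\Im G=\sqrt3\,(24\mu-10\mu^2).
\]
The real part has a zero in $(0,1)$. On that interval $|\Im G|\le14\sqrt3/57<1/\sqrt3$.

(b) Here $G=P$ and $25P=25-48\zeta+36\zeta^2-16\zeta^3+3\zeta^4$. Thus
\[
25\Re P=25-24\mu-18\mu^2+16\mu^3-\tfrac32\mu^4,\qquad25\Im P=\tfrac{\sqrt3}2(48\mu-36\mu^2+3\mu^4).
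\]
The real part is positive at $\mu=0.8$ and negative at $\mu=0.9$. On $[0.8,0.9]$, the polynomial $48\mu-36\mu^2+3\mu^4$ is positive and decreasing, with maximum $16.5888<50/3$. Hence $|\Im P|<1/\sqrt3$.

(c) The matrix to be approximated at step $k$ is
\[
y_k=(300\hu_{k-1}-300\hu_{k-2}+200\hu_{k-3}-75\hu_{k-4}+12\hu_{k-5})/137 .
\]
Define
\[
c_0=\frac{137+200\mu^3}{137},\qquad c_1=\frac{300\mu+75\mu^4}{137},\qquad c_2=\frac{300\mu^2+12\mu^5}{137}.
\]
The polynomial $137^2(c_1c_2-c_0^2)=900\mu^9-13900\mu^6+35200\mu^3-18769$ is negative at $0.90$ and positive at $0.91$. Fix a zero between these values. Then
\[
2.06<c_0<2.11,\qquad2.32<c_1<2.37,\qquad1.82<c_2<1.87 .
\]
Let $b=c_1/c_0>1$. Define $(\xi_k)_{k\in\bZ}$ by $(\xi_0,\xi_1,\xi_2)=(1,b,0)$ and $\xi_{k+3}=-\xi_k$, and put $\hu_k=\lambda^k\diag(\xi_k,\xi_{k+1},\xi_{k+2})$. Then $y_k=\lambda^k\diag(\tilde\xi_k,\tilde\xi_{k+1},\tilde\xi_{k+2})$ with
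\[
\tilde\xi_k=(1-c_0)\xi_k+c_1\xi_{k-1}-c_2\xi_{k-2}.
\]
From $c_1c_2=c_0^2$ we get $(\tilde\xi_0,\tilde\xi_1,\tilde\xi_2)=(1,\,b,\,c_1^2/c_0-c_2)$, and the last entry lies in $(0,0.91)$. It is strictly the smallest in modulus. By the Eckart--Young theorem, $\hu_k$ is the unique best approximation of $y_k$ of rank at most two.

(d) Here $147P=147-360\zeta+450\zeta^2-400\zeta^3+225\zeta^4-72\zeta^5+10\zeta^6$. At $\zeta=-i\mu$,
\begin{equation}\label{eq:bdf6}
147\Re P=147-450\mu^2+225\mu^4-10\mu^6,\qquad147\Im P=\mu(360-400\mu^2+72\mu^4).
\end{equation}
The real part has a zero with $0.40<\mu^2<0.41$, and there $|\Im P|<0.93$. Identify $\diag(v_1,v_2)$ with $v_1+iv_2$ and put $\hu_k=\zeta^{-k}=(i\lambda)^k$, which has rank one. The target is $(1-i\Im P)\hu_k$. One of its diagonal entries is the nonzero entry of $\hu_k$, and the other has modulus below $0.93\lambda^k$. Hence $\hu_k$ is its unique best approximation of rank at most one.
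\end{proof}

The four growth factors are approximately $1.02$, $1.14$, $1.11$ and $1.56$. The examples do not contradict residual-based error bounds, because the residuals grow with the trajectory.

This completes the proof of Table~\ref{tab:bdf}. Stability follows from Section~\ref{sec:conseq} and Proposition~\ref{prop:descent}. Propositions~\ref{prop:nec} and~\ref{prop:examples} give the instabilities, except in two cases where a linear parametrization already suffices: BDF3 is not A-stable, and BDF methods with $s\ge7$ violate the root condition \cite{HNW,HW}.

The instability can also cause divergence when the starting values are exact and the solution is smooth and exactly representable.

\begin{proposition}\label{prop:exact}
There is $u\in C^\infty([0,1],\bR^{2\times2})$, with rank at most one at all times, such that the following holds. For the equation with $A=0$ and $g(t,\cdot)=u'(t)$, the optimal rank-one BDF6 trajectories with exact starting values satisfy
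\[
\limsup_{\dt\to0}\ \max_{t_k\le1}\norm{\hu_k-u(t_k)}=\infty .
\]
\end{proposition}
\begin{proof}
We first modify example (d) so that it starts at zero. The real part in \eqref{eq:bdf6} is positive at $\mu=4$, so it has another zero $\tilde\mu>4$. With $\lambda$ from (d), let
\[
v_k=\diag\big((\lambda^k-\tilde\mu^{-k})\cos(k\pi/2),\ \lambda^k\sin(k\pi/2)\big),\qquad v_0=0 .
\]
For even $k\ge6$, the identity $\Re P(-i\tilde\mu)=0$ shows that the first entry of the target is still the first entry of $v_k$, which has changed by at most $4^{-6}$. For odd $k\ge7$, only the discarded entry changes, by at most $(360+400+72)/(147\cdot16)<0.36$. In (d), the moduli of the two entries differ by more than $0.07\lambda^6>1$. Thus $(v_k)$ is an optimal trajectory for $\partial_tu=0$, again with unique best approximations.

Choose $\chi\in C_c^\infty(-\frac12,\frac12)$ equal to one near zero, let $h_n=4^{-n^2}$, and set
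\[
u(t)=\sum_{n\ge2}h_n^n\sum_{j=1}^5\chi(t/h_n-j)\,v_j .
\]
The summands have disjoint supports, so $u(t)$ has rank at most one. The $m$th derivative of the $n$th group is $O(h_n^{n-m})$, so $u$ is smooth and all its derivatives vanish at zero.

For $\dt=h_n$, the exact starting values are $h_n^nv_0,\dots,h_n^nv_5$. Moreover, $u'(t_k)=0$ for all $k\le K_n=h_{n-1}/(2h_n)=4^{2n-1}/2$. Hence $\hu_{K_n}=h_n^nv_{K_n}$, whose norm is at least $4^{-n^3}(\lambda^{K_n}-1)\to\infty$.
\end{proof}

\subsection{Growth rates of optimal trajectories for general methods}\label{sec:rates}
Each trajectory in Proposition~\ref{prop:examples} is a spiral: one step applies a fixed isometry and multiplies by $\lambda$. We show that spirals realize every possible growth rate for $\partial_tu=0$. An admissible parametrization is called \emph{homogeneous} if its range is closed under multiplication by real numbers, as is the case with a linear output layer.

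\begin{proposition}\label{prop:rates}
Fix a multistep method and $\lambda>1$. For $|\omega|=1$ and $l\in\bZ$, let
\[
f_l(\omega)=\Re\big((1-P(\omega/\lambda))\,\omega^{-l}\big).
\]
The following statements are equivalent.
\begin{enumerate}
\item[(i)] Some homogeneous parametrization has an optimal trajectory for $\partial_tu=0$ with $\limsup_k\norm{\hu_k}^{1/k}=\lambda$.
\item[(ii)] Some probability measure $\varrho$ on the unit circle satisfies $\int f_0\,\mathrm d\varrho=1$ and $|\int f_l\,\mathrm d\varrho|\le1$ for all $l$.
\item[(iii)] There is no finitely supported real sequence $(m_l)$ such that $\sum_lm_lf_l(\omega)>m_0+\sum_{l\ne0}|m_l|$ for all $|\omega|=1$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) implies (ii). The state $\hu_k$ is a best approximation of $y_k=-\sum_{j=1}^s\alpha_j\hu_{k-j}$. Optimality along the line $\bR\hu_k$ gives $\ip{y_k,\hu_k}=\norm{\hu_k}^2$. Comparison with $\pm v$, for any $v$ in the range, then gives $2|\ip{y_k,v}|\le\norm{\hu_k}^2+\norm{v}^2$. With $X_k=\lambda^{-k}\hu_k$ and $Y_k=\lambda^{-k}y_k$, the choice $v=\lambda^kX_{k-l}$ yields
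\begin{equation}\label{eq:quad}
\ip{Y_k,X_k}=\norm{X_k}^2,\qquad2|\ip{Y_k,X_{k-l}}|\le\norm{X_k}^2+\norm{X_{k-l}}^2,\qquad k\ge s,\ l\in\bZ .
\end{equation}

Fix $\epsilon\in(0,1)$, and set $V_k=e^{-\epsilon|k-n|}X_k$ and $N=\sum_k\norm{V_k}^2$. Since $\limsup\norm{X_k}^{1/k}=1$, the sum $N$ is finite, and $N\ge\norm{X_n}^2\ge e^{-\epsilon n}$ for infinitely many $n$. On the other hand, $\sum_{k<s}\norm{V_k}^2=O(e^{-2\epsilon n})$ as $n\to\infty$. We can therefore choose $n$ with $\sum_{k<s}\norm{V_k}^2\le\epsilon^2N$. Let $\varrho_\epsilon$ be the probability measure with density $N^{-1}\norm{\sum_kV_k\omega^k}^2$ with respect to normalized arc length.

A fixed shift of the index changes the weights by factors $1+O(\epsilon)$. By the Cauchy--Schwarz inequality and the choice of $n$, we obtain for $0\le j\le s$ and fixed $l$
\[
\frac1N\sum_{k\ge s}e^{-2\epsilon|k-n|}\ip{X_{k-j},X_{k-l}}=\frac1N\sum_{k\in\bZ}\ip{V_{k-j},V_{k-l}}+O(\epsilon)=\int\omega^{j-l}\,\mathrm d\varrho_\epsilon+O(\epsilon).
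\]
The implied constants depend only on $s$ and $l$. Also, $\sum_{k\ge s}e^{-2\epsilon|k-n|}\norm{X_{k-l}}^2\le e^{2\epsilon|l|}N$. Summing \eqref{eq:quad} with these weights gives $\int f_0\,\mathrm d\varrho_\epsilon=1+O(\epsilon)$ and $|\int f_l\,\mathrm d\varrho_\epsilon|\le1+O(\epsilon)$. Any weak limit point of $\varrho_\epsilon$ as $\epsilon\to0$ satisfies (ii).

(ii) implies (i). In $H=L^2(\varrho;\bC)$ consider the unit vectors $e_k(\omega)=\omega^{-k}$. The parametrization
\[
\hu(b,\psi)=b\sin^2(\pi\psi)\,e_{\lfloor\psi\rfloor},\qquad(b,\psi)\in\bR^2,
\]
is continuously differentiable and homogeneous, with range $\bigcup_{k\in\bZ}\bR e_k$. For $\hu_k=\lambda^ke_k$, the target is $y_k=(1-P(\omega/\lambda))\hu_k$, and so $\ip{y_k,e_{k-l}}=\lambda^k\int f_l\,\mathrm d\varrho$. By (ii), $\bR e_k$ is a nearest line to $y_k$, and the projection onto it is $\hu_k$.

(ii) is equivalent to (iii). Integrating the inequality in (iii) against a measure from (ii) gives a contradiction. Conversely, suppose that (ii) fails. By weak compactness, the constraints with $|l|\le\ell$ are already incompatible for some $\ell$. The compact convex set of vectors $(\int f_l\,\mathrm d\varrho)_{|l|\le\ell}$ is then disjoint from $\{x:x_0=1,\ |x_l|\le1\}$. A strictly separating linear functional, evaluated at point masses, is a sequence $(m_l)$ of the kind excluded in (iii).
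\end{proof}

Each growth rate is therefore either attained with two parameters or ruled out by a single inequality for a trigonometric polynomial.

\section{Further discussion on stable schemes of high order}\label{sec:high}
The barriers in Table~\ref{tab:bdf} concern BDF methods. We now give integrators of arbitrary order for which all stationary trajectories are stable.

\subsection{Multistep methods for parabolic problems}

\begin{proposition}\label{prop:adams}
For every $m\ge1$, there is a multistep method of order at least $m$ that is stable on the parabolic class for stationary trajectories.
\end{proposition}
\begin{proof}
Take $P=1-\zeta$ and the Adams--Bashforth weights $\gamma_j$ of order $m$, padded with zeros. The order condition on $\beta(\zeta)=\sum_j\beta_j\zeta^j$ is $\beta(\zeta)=(\zeta-1)/\log\zeta+O((1-\zeta)^m)$ as $\zeta\to1$. We use the ansatz
\[
\beta(\zeta)=1+\sum_{j=1}^{m-1}c_j\Big(\frac{1-\zeta^{n_j}}{n_j}\Big)^j .
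\]
The $j$th term is $c_j(1-\zeta)^j+O((1-\zeta)^{j+1})$ for any positive integer $n_j$. For $j=1,\dots,m-1$ in turn, choose $c_j$ to match the $j$th Taylor coefficient, and then choose $n_j$ so that $|c_j|(2/n_j)^j\le1/(2m)$. Then $|\beta-1|\le1/2$ on the closed unit disk. Hence $\beta_0>0$ and $\Re Q>0$, and \eqref{eq:crit2} holds.
\end{proof}

This construction may use many steps. At order three, three steps suffice: the weights
\[
(\beta_0,\beta_1,\beta_2,\beta_3)=\tfrac1{12}(6,5,2,-1)
\]
satisfy $\sum_jj^l\beta_j=1/(l+1)$ for $l=0,1,2$, and $3\Re\beta=(1+x)^2-x^3>0$ on the unit circle. This method has the order and the number of steps of BDF3, and it is stable on the parabolic class without the descent condition.

\subsection{Staggered Pad\'e factors for dissipative problems}
Stability on the dissipative class implies A-stability, because linear parametrizations are admissible. Dahlquist's barrier \cite{HW} therefore limits the multistep methods of Section~\ref{sec:setup} to order two on this class. For linear equations, substeps overcome this limit.

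Let $H$ be complex, let $A$ be complex linear and dissipative, and let $g=0$. The diagonal Pad\'e approximant of $e^z$ of order $2m$ has the form \cite{HW}
\[
\prod_{j=1}^m\frac{1+\bar\sigma_jz}{1-\sigma_jz},\qquad\Re\sigma_j>0 .
\]
Applying it factor by factor is standard for Schr\"odinger equations \cite{vDT}, and is used with neural networks and an infidelity loss in \cite{GSV}. Let $\varpi$ be a permutation of $\{1,\dots,m\}$, read the indices of $\sigma$ and $\varpi$ modulo $m$, and train substep $k$ on the residual
\begin{equation}\label{eq:pade}
r_k(\bt)=B_k\hu(\bt)-(I+\bar\sigma_{\varpi(k)}\dt A)\hu_{k-1},\qquad B_k=I-\sigma_k\dt A .
\end{equation}
If the residuals vanish, then $m$ substeps make one Pad\'e step for any $\varpi$. With a nonlinear parametrization, the choice of $\varpi$ decides stability.

\begin{proposition}\label{prop:pade}
If $\sigma_{\varpi(k)}=\sigma_{k-1}$ for all $k$, then every stationary trajectory of \eqref{eq:pade} with an admissible parametrization satisfies
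\[
\frac{\Re\sigma_k}{|\sigma_k|}\norm{\hu_k}\le\norm{B_k\hu_k}\le\norm{B_{k-1}\hu_{k-1}} .
\]
Otherwise, for every $\dt$ there are a skew-adjoint $A$ on $\bC^2$ and an admissible parametrization with a stationary trajectory that grows exponentially in $k$, at a rate independent of $\dt$.
\end{proposition}
\begin{proof}
By stationarity and \eqref{eq:adm}, $r_k(\bt_k)$ is orthogonal to $B_k\hu_k$. Thus $\norm{B_k\hu_k}\le\norm{(I+\bar\sigma_{\varpi(k)}\dt A)\hu_{k-1}}$. For $\Re\sigma>0$,
\[
\norm{(I+\bar\sigma\dt A)v}^2-\norm{(I-\sigma\dt A)v}^2=4\dt\,(\Re\sigma)\ip{Av,v}\le0 .
\]
Taking $\sigma=\sigma_{k-1}$ proves the second inequality. The first follows from $\norm{(\sigma^{-1}-\dt A)v}\ge\Re(\sigma^{-1})\norm{v}$.

Now suppose that $\sigma_{\varpi(k)}\ne\sigma_{k-1}$ for some $k$. For real $y$, we have
\[
|1+i\bar\sigma y|^2=|1-i\sigma y|^2=1+2y\Im\sigma+y^2|\sigma|^2>0,
\]
and this polynomial determines $\sigma$ in the right half-plane. Hence there is $y$ for which the nonzero numbers $\kappa_k=(1+i\bar\sigma_{\varpi(k)}y)/(1-i\sigma_{k-1}y)$ do not all have modulus one, although $\prod_{k=1}^m|\kappa_k|=1$. Set
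\[
\dt A=\diag(0,iy),\qquad e_k=\frac1{\sqrt2}\Big(1,\prod_{j=1}^k\frac{\kappa_j}{|\kappa_j|}\Big),\qquad
\hu(b,\psi)=b\sin^2(\pi\psi)B_{\lfloor\psi\rfloor}^{-1}e_{\lfloor\psi\rfloor},
\]
with $b\in\bR$ and $\psi>0$. At $\bt_k=(b_k,k+\frac12)$, the space $B_kT_{\bt_k}$ is $\bR e_k$, and the residual is $b_ke_k-b_{k-1}\diag(1,\kappa_k)e_{k-1}$. Stationarity therefore means $b_k=b_{k-1}(1+|\kappa_k|)/2$. Over $m$ substeps, $b_k$ is multiplied by
\[
\prod_{k=1}^m\frac{1+|\kappa_k|}2>\prod_{k=1}^m|\kappa_k|^{1/2}=1 .\qedhere
\]
\end{proof}

The pairing $\varpi=\mathrm{id}$ makes each exact substep unitary when $A$ is skew-adjoint. Nevertheless, it is unstable already at order four, where $\sigma_{1,2}=\frac14\pm\frac{i}{4\sqrt3}$. Delaying each numerator factor by one substep restores stability at no extra cost.

\section{Conclusions}\label{sec:concl}
The stability of stationary points found in \cite{ZCVP} extends to exactly those multistep methods that satisfy \eqref{eq:crit2}. Classical stability of the integrator is not sufficient, even if every training problem is solved globally and the solution is exactly representable. For BDF methods on nonstiff and parabolic problems, the optimizer can move the barrier from order two to order three and no further. Higher order is available from Adams-type methods for parabolic equations and from staggered Pad\'e factors for linear dissipative equations.

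The negative results are worst-case statements, and an unstable method may behave well on a particular trajectory. Three questions remain open. First, the barrier for a fixed architecture can be higher than the universal one, and we do not know whether BDF4 is stable under rank truncation. Second, Proposition~\ref{prop:rates} covers exponential growth for $\partial_tu=0$, but not slower growth or stiff operators. Third, an implicit treatment of $g$ changes the test functions in \eqref{eq:stat} and needs a separate analysis.

\end{document}
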